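\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\clip}{clip}
\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cT}{\mathcal T}
\newcommand{\cE}{\mathcal E}
\newcommand{\R}{\mathbb R}
\newcommand{\Vm}{V_{\max}}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\title{\bf A Short Convergence Proof for Deep Spectral Q-learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Deep spectral Q-learning estimates a dynamic treatment regime from mixed frequency data by running neural fitted Q-iteration on principal component scores. Gao, Shi and Song bounded the error of the resulting Q-function and the regret of its greedy policy. We give a short proof of both bounds that quotes no theorem on error propagation, regression, covering numbers or network approximation. It consists of a contraction inequality, an exponential moment bound and one network construction. The same proof allows the data to be reused across iterations, and gives a bound free of the Lipschitz constant of the network class.
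\end{abstract}

\section{Introduction}

Mobile health studies follow patients over many decision times and record their covariates at very different rates. Glucose may be measured every five minutes, while meals are logged a few times a day. \citet{GSS} learn a treatment regime from such data by applying principal component analysis (PCA) to the high frequency measurements and passing the leading scores to neural fitted Q-iteration \citep{Ried}. Their main theorem bounds the error of the fitted Q-function by three terms, which come from estimation, from PCA and from stopping after finitely many iterations. A regret bound follows under a margin condition.

Their proof, the only one we know of, builds on \citet{Fan}. It imports four results from that paper: an error propagation inequality (Lemma C.2), a regression bound (Theorem 6.2), an approximation bound (equation (4.18)) and a covering bound (Lemma 6.4). These are adapted to PCA through three lemmas, two propositions and two auxiliary network classes.

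In the reinforcement learning literature, errors are usually propagated through products of transition operators and multi-step concentration coefficients \citep{Munos,MS}. Recent analyses for dependent or adaptive data keep this scheme and do not treat PCA \citep{Halgryn,Haussmann}. We use instead the idea, found in \citet{CJ} and \citet{XJ}, of controlling the error under a whole family of distributions that is closed under transitions. Handling reused data by a bound that is uniform over both the fit and the target is also classical; see \citet{MS} and \citet{CJ}.

In nonparametric regression, fast rates for least squares come from the fact that the mean of the excess loss controls its variance \citep[see e.g.,][]{GKKW}. Our network uses the squaring device and the local Taylor expansions of \citet{Yar}. Its treatment of compositions, and the covering of sparse networks by rounding, follow \citet{SH}. Charging a PCA error to the regularity of the target, rather than to that of the network, appears in operator learning \citep{BHKS}. For the regret we combine the telescoping identity of \citet{KL} with the margin argument of \citet{AT} and \citet{QM}; for this type of argument in infinite horizons, see \citet{Far}, \citet{HKU} and \citet{SAVE}.

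These devices are thus known. Our contribution is to arrange them so that most of the earlier argument is not needed and the rest can be proved in full in a few pages. First, we measure errors in a norm in which the Bellman optimality operator is a contraction. Error propagation becomes a triangle inequality, with no policies or concentration coefficients. Second, we count the PCA matrix among the parameters and apply one exponential moment bound to the excess loss. This deals at once with the noise, the random design, the estimated scores and any number of iterations. Third, we build the approximating network from blocks of bounded width and logarithmic depth. Their errors are negligible even when summed, so it is enough to count the blocks.

Section \ref{s:prelim} fixes the model and Section \ref{s:alg} recalls the algorithm. The two theorems are stated in Section \ref{s:asym}, and Section \ref{s:disc} comments on their scope. The proofs are in Appendix \ref{s:proofs}.

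\section{Preliminary}\label{s:prelim}

\subsection{Data and Notations}

A state $s=(x,z)$ has a low frequency part $x\in\R^{m_0}$ and a high frequency part $z\in\R^m$. The state space $\cS$ is a Borel subset of a cube $[a_1,b_1]^{p_1}$, where $p_1=m_0+m$; this cube is the domain of the smoothness class in Assumption \ref{a:complete}. The set $\cA$ of treatments is finite. A transition $(S,A,Y,S')$ consists of a state $S=(X,Z)$, a treatment, a reward with $|Y|\le R_{\max}$, and the next state.

The sampling distribution $\sigma$ of $(S,A)$ has a density of at least $c_\sigma>0$ with respect to Lebesgue measure on $\cS$ times counting measure on $\cA$. Under $\sigma$, the vector $Z$ has mean zero and covariance $G=\sum_{k=1}^m\lambda_kU_kU_k^T$, with orthonormal $U_k$ and decreasing $\lambda_k$. A \emph{batch} is a set of $n$ independent transitions with $(S,A)\sim\sigma$. This is the sampling model used in the proofs of \citet{GSS}. We write $\|\cdot\|_\sigma$ for the $L^2(\sigma)$ norm and $u_+=\max(u,0)$.

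\subsection{Assumptions, Policies and Value Functions}

The process is Markov, and the mean reward given the past depends only on the current state and treatment. Each transition law $P(\cdot\mid s,a)$ has a Lebesgue density bounded by $c_q$. For a discount factor $\gamma\in[0,1)$, the value of a policy $\pi$ is $V^\pi(s)=\sum_{t\ge0}\gamma^tE^\pi(Y_t\mid S_0=s)$. Put $\Vm=R_{\max}/(1-\gamma)$ and
\[
\cT f(s,a)=E\Big\{Y+\gamma\max_{a'}f(S',a')\,\Big|\,S=s,A=a\Big\}.
\]
The optimal Q-function satisfies $Q^*=\cT Q^*$ and $|Q^*|\le\Vm$, and the optimal value is $V^*(s)=\max_aQ^*(s,a)$ \citep{Put}.

\subsection{ReLU Network}

A \emph{network} of depth $L$ and widths $d_0,\dots,d_{L+1}$ maps $u^{(0)}\in\R^{d_0}$ to $W_Lu^{(L)}\in\R^{d_{L+1}}$, where
\[
u^{(j+1)}=(W_ju^{(j)}+v_j)_+\in\R^{d_{j+1}},\qquad 0\le j<L.
\]
Its parameters, the entries of the $W_j$ and $v_j$, are always required to lie in $[-1,1]$. Once $L$ and $d_1,\dots,d_L$ are fixed, $\cF_{SReLU}(d_0,s^*)$ denotes the class of real-valued networks on $\R^{d_0}$ that have at most $s^*$ nonzero parameters and are bounded by $\Vm$ in absolute value.

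\section{Spectral Fitted Q-Iteration}\label{s:alg}

Let $\hat G=\sum_{k=1}^m\hat\lambda_k\hat U_k\hat U_k^T$ be the spectral decomposition of an estimator of $G$. For $\kappa\le m$, the vector of leading scores is $\hat v(z)=(\hat\lambda_k^{-1/2}\hat U_k^Tz)_{k\le\kappa}$. The Q-function is modelled by
\[
\cF_2=\big\{(x,z,a)\mapsto f_a(x,\hat v(z)):\ f_a\in\cF_{SReLU}(m_0+\kappa,s^*)\text{ for each }a\in\cA\big\}.
\]
The algorithm starts from any $\tilde Q_0\in\cF_2$. For $k=1,\dots,K$ it takes a batch $\{(S_i,A_i,Y_i,S_i')\}_{i\le n}$ and selects, measurably,
\[
\tilde Q_k\in\argmin_{f\in\cF_2}\sum_{i=1}^n\Big\{Y_i+\gamma\max_a\tilde Q_{k-1}(S_i',a)-f(S_i,A_i)\Big\}^2 .
\]
It returns a policy $\pi_K$ that is greedy for $\tilde Q_K$. We assume nothing about the dependence among the $K$ batches and $\hat G$. In particular, a single batch may serve for all of them.

\section{Asymptotic Properties}\label{s:asym}

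Two more function classes enter the statements.

\begin{definition}
Let $\cF_0=\cF_{SReLU}(m_0+m,\,s^*-d_1\kappa)$, a class of networks on the unreduced state, and let $L_{\cF_0}=\sup_{f\in\cF_0}\sup_{u\ne u'}|f(u)-f(u')|^2/\|u-u'\|_2^2$.
\end{definition}

\begin{definition}
A function on a cube is \emph{$(\beta,H)$-smooth} if its partial derivatives of order at most $r=\lceil\beta\rceil-1$ are bounded by $H$, and those of order $r$ are H\"older continuous with exponent $\beta-r$ and constant $H$ in the maximum norm. The class $\cG$ consists of the compositions $g_q\circ\dots\circ g_1$ in which $g_j:[a_j,b_j]^{p_j}\to[a_{j+1},b_{j+1}]^{p_{j+1}}$, $p_{q+1}=1$, and each component of $g_j$ is a $(\beta_j,H_j)$-smooth function of $t_j$ of its arguments. Put $p=\max_jp_j$ and
\[
\beta_j^*=\beta_j\prod_{l>j}\min(\beta_l,1),\qquad
\alpha^*=\max_j\frac{t_j}{2\beta_j^*+t_j},\qquad
\theta=\prod_j\min(\beta_j,1).
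\]
\end{definition}

The following three assumptions are those of \citet{GSS}. The model and $\cG$ are fixed as $n\to\infty$, while $K$, $\kappa$ and the architecture may vary with $n$.

\begin{assumption}\label{a:decay}
For some $\zeta>0$, $\lambda_k=O(e^{-\zeta k})$.
\end{assumption}
\begin{assumption}\label{a:vec}
For some $\Delta>0$ and all $k\le m$, $\|\hat U_k-U_k\|_2=O_p(n^{-\Delta})$.
\end{assumption}
\begin{assumption}\label{a:complete}
For all $f\in\cF_2$ and $a\in\cA$, the function $\cT f(\cdot,a)$ agrees on $\cS$ with a member of $\cG$.
\end{assumption}

We also state two conventions that the original proof uses tacitly.
\begin{itemize}
\item[(C1)] The distribution $\mu$ on $\cS$ under which errors are measured has a density bounded above by some $c_\mu$.
\item[(C2)] The event $\Omega_n=\{n^{-2}\le\hat\lambda_\kappa\le\hat\lambda_1\le n^2\}$ has probability tending to one.
\end{itemize}
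In that proof, an upper bound on $\mu$ is needed for the concentration coefficient at time zero, and bounds on the $\hat\lambda_k$ are needed to treat the score map as a network layer. Since $G$ is positive definite, (C2) holds for every consistent $\hat G$. Appendix \ref{s:details} shows that the conventions lose no case of the original statements.

Fix any $\xi^*>1$. For a large enough constant $C_0$, depending only on $\Vm$, $q$ and the $a_j,b_j,t_j,\beta_j,H_j$, we allow every architecture with
\begin{equation}\label{e:arch}
\begin{gathered}
C_0\log n\le L=O(\log^{\xi^*}n),\qquad
C_0\,p\,n^{\alpha^*}\log n\le s^*-d_1\kappa=O(n^{\alpha^*}\log^{\xi^*}n),\\
m_0+m\le d_1\le n^{\alpha^*},\qquad
C_0\,p\,n^{\alpha^*}\le d_j=O(n^{\xi^*})\quad(2\le j\le L).
\end{gathered}
\end{equation}
For large $n$, one example is
\begin{equation}\label{e:example}
L=\lceil\log^{\xi^*}n\rceil,\qquad d_2=\dots=d_L=n,\qquad s^*=d_1\kappa+\lceil n^{\alpha^*}\log^{\xi^*}n\rceil,
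\end{equation}
with any admissible $d_1$. It meets all the constraints in the detailed version of the theorem of \citet[Appendix B]{GSS}.

Errors will be measured in the norm
\[
\|f\|_*=\sup_\nu\Big\{\int\max_af(s,a)^2\,\nu(ds)\Big\}^{1/2},
\]
where $\nu$ ranges over all distributions on $\cS$ with density at most $\bar c=\max(c_q,c_\mu)$.

\begin{theorem}[Error of the Q-function]\label{t:Q}
Let $\rho_n=e^{-\zeta\kappa}-e^{-\zeta m}+n^{-2\Delta}$. Under Assumptions \ref{a:decay}--\ref{a:complete}, (C1), (C2) and \eqref{e:arch}, we have $\|\tilde Q_K-Q^*\|_*^2=O_p(\cE_n)$, where
\[
\cE_n=\frac{|\cA|\,s^*L\log n}{n}+\min\big(L_{\cF_0}\rho_n,\ \rho_n^\theta\big)+\frac{\gamma^{2K}R_{\max}^2}{(1-\gamma)^2}.
\]
In particular, for the uniform or any other distribution $\mu_2$ on $\cA$,
\begin{multline}\label{e:orig}
\|\tilde Q_K-Q^*\|_{L^2(\mu\times\mu_2)}^2
=O_p\Big(|\cA|\big(n^{\alpha^*}\log^{\xi^*}n+d_1\kappa\big)n^{-1}\log^{\xi^*+1}n\\
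+L_{\cF_0}\big(e^{-\zeta\kappa}-e^{-\zeta m}+n^{-2\Delta}\big)+\frac{\gamma^{2K}R_{\max}^2}{(1-\gamma)^2}\Big).
\end{multline}
\end{theorem}

Equation \eqref{e:orig} is the main theorem of \citet{GSS}. Their regret bound needs a margin condition as well. Let $\gap(s)$ be the smallest positive value of $V^*(s)-Q^*(s,a)$ over $a\in\cA$, or $\infty$ if there is none.

\begin{assumption}\label{a:margin}
For some $\eta,\delta_0>0$, the set $\{s\in\cS:\gap(s)\le u\}$ has Lebesgue measure $O(u^\eta)$ for $0<u\le\delta_0$.
\end{assumption}

This is implied by the same condition under any distribution whose density is bounded away from zero, such as the $\mu$ of \citet{GSS}.

\begin{theorem}[Regret]\label{t:V}
Under the conditions of Theorem \ref{t:Q} and Assumption \ref{a:margin},
\[
\int(V^*-V^{\pi_K})\,d\mu=O_p\Big(\frac1{1-\gamma}\,\cE_n^{(\eta+1)/(\eta+2)}\Big).
\]
\end{theorem}

Replacing $\cE_n$ by the rate in \eqref{e:orig} gives the original regret bound.

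The alternative $\rho_n^\theta$ in $\cE_n$ costs one extra line of proof, and it is the informative one. The constant $L_{\cF_0}$ grows exponentially with the depth, so the right side of \eqref{e:orig} can diverge (Appendix \ref{s:details}). In contrast, when all $\beta_j\ge1$ we have $\theta=1$, and the price of PCA is just $\rho_n$. For the smallest architecture in \eqref{e:arch}, the first term of $\cE_n$ is of order $|\cA|n^{\alpha^*-1}\log^3n$.

\section{Discussions}\label{s:disc}

We have derived the guarantees for deep spectral Q-learning from the Bellman equation, Taylor's theorem and elementary inequalities. PCA enters only through the number and size of the entries of the encoding and decoding matrices, and through the reconstruction error. Like the original analysis, ours assumes exact least squares and independent transitions within each batch. Serial dependence within a batch and the error of gradient training are not covered.

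\appendix

\section{Proof of Theorems}\label{s:proofs}

Throughout, $n$ is large; in particular $n\ge\max(|a_1|,|b_1|)$. The constants in $\lesssim$ and $O(\cdot)$ may depend on $\Vm$, $q$, the $a_j,b_j,t_j,\beta_j,H_j$, and the constants in the assumptions and in \eqref{e:arch}. They do not otherwise depend on $n$, $K$, $\kappa$, $|\cA|$, $m$ or $p$.

\subsection{Proof of Theorem \ref{t:Q}}

Let $\hat P=\sum_{k\le\kappa}\hat U_k\hat U_k^T$. Holding the data fixed in all integrals, define
\[
\epsilon_k=\|\tilde Q_k-\cT\tilde Q_{k-1}\|_\sigma,\qquad
\omega=\sup_{g\in\cF_2}\inf_{f\in\cF_2}\|f-\cT g\|_\sigma^2,\qquad
\hat\rho=\int\|z-\hat Pz\|_2^2\,d\sigma .
\]
We use two lemmas, proved in Sections \ref{s:reg} and \ref{s:app}.

\begin{lemma}\label{l:reg}
Let $w_1,\dots,w_K\ge0$ be constants that sum to one, and let $0<\delta<1$. On $\Omega_n$, outside an event of probability at most $\delta$,
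\[
\sum_kw_k\epsilon_k^2\lesssim\omega+\frac{|\cA|\,s^*L\log n+\log(1/\delta)}n .
\]
\end{lemma}

\begin{lemma}\label{l:app}
On $\Omega_n$, we have $\omega\lesssim n^{\alpha^*-1}+\min(L_{\cF_0}\hat\rho,\ \hat\rho^{\,\theta})$.
\end{lemma}

\begin{proof}[Proof of the theorem]
Each $P(\cdot\mid s,a)$ is among the distributions that define $\|\cdot\|_*$. So for all $(s,a)$,
\[
|\cT f-\cT g|(s,a)\le\gamma\int\max_{a'}|f-g|(s',a')\,P(ds'\mid s,a)\le\gamma\|f-g\|_* ,
\]
and hence $\|\cT f-\cT g\|_*\le\gamma\|f-g\|_*$. Bounding the maximum over treatments by a sum gives $\|f\|_*\le C\|f\|_\sigma$, with $C^2=\bar c/c_\sigma$. Since $Q^*=\cT Q^*$, the triangle inequality yields
\[
\|\tilde Q_k-Q^*\|_*\le C\epsilon_k+\gamma\|\tilde Q_{k-1}-Q^*\|_* .
\]
Iterate this, and apply Jensen's inequality with weights $w_k$ proportional to $\gamma^{K-k}$:
\begin{equation}\label{e:prop}
\|\tilde Q_K-Q^*\|_*^2\le\Big(C\sum_{k=1}^K\gamma^{K-k}\epsilon_k+2\gamma^K\Vm\Big)^2
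\le\frac{2C^2}{(1-\gamma)^2}\sum_{k=1}^Kw_k\epsilon_k^2+8\gamma^{2K}\Vm^2 .
\end{equation}
The orthogonal projection $I-\hat P$ annihilates $\hat U_1,\dots,\hat U_\kappa$. Therefore
\begin{equation}\label{e:pca}
\hat\rho=\sum_{k=1}^m\lambda_k\|(I-\hat P)U_k\|_2^2
\le\sum_{k=1}^\kappa\lambda_k\|U_k-\hat U_k\|_2^2+\sum_{k=\kappa+1}^m\lambda_k=O_p(\rho_n),
\end{equation}
by Assumptions \ref{a:decay} and \ref{a:vec} and a geometric sum. Insert the two lemmas and \eqref{e:pca} into \eqref{e:prop}. As $s^*\ge n^{\alpha^*}$ and $P(\Omega_n)\to1$, we get $\|\tilde Q_K-Q^*\|_*^2=O_p(\cE_n)$. Finally, \eqref{e:orig} follows from $\|\cdot\|_{L^2(\mu\times\mu_2)}\le\|\cdot\|_*$ and the upper bounds in \eqref{e:arch}.
\end{proof}

\subsection{Proof of Theorem \ref{t:V}}

\begin{proof}
Put $J(s,a)=V^*(s)-Q^*(s,a)\ge0$ and $e(s)=\max_a|\tilde Q_K-Q^*|(s,a)$. If $a$ is greedy for $\tilde Q_K$ at $s$, then $J(s,a)\le2e(s)$. Fix $u>0$. If $0<J\le u$ then $\gap(s)\le u$, and if $J>u$ then $J\le J^2/u$. So for greedy $a$,
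\begin{equation}\label{e:margin}
J(s,a)\le u\,\mathbf 1\{\gap(s)\le u\}+4e(s)^2/u .
\end{equation}
Hold the data fixed and run $\pi_K$ from $S_0\sim\mu$. Every $S_t$ has density at most $\bar c$. The Bellman equation gives $EJ(S_t,A_t)=E\{V^*(S_t)-Y_t-\gamma V^*(S_{t+1})\}$. Since $\cS$ is bounded, Assumption \ref{a:margin} extends to all $u>0$. Telescoping and then using \eqref{e:margin},
\[
\int(V^*-V^{\pi_K})\,d\mu=\sum_{t\ge0}\gamma^tEJ(S_t,A_t)
\lesssim\frac{u^{\eta+1}+\|\tilde Q_K-Q^*\|_*^2/u}{1-\gamma}.
\]
Take $u=\cE_n^{1/(\eta+2)}$ and apply Theorem \ref{t:Q}.
\end{proof}

\subsection{Proof of Lemma \ref{l:reg}}\label{s:reg}

\begin{proof}
Define $\bar\cF$ like $\cF_2$, but with $\hat v(z)$ replaced by $Bz$, where $B$ ranges over $[-n,n]^{\kappa\times m}$. This class is not random, and it contains $\cF_2$ on $\Omega_n$.

\emph{A finite net.} Let $D=1+\max(n,d_1,\dots,d_L)$. On $\cS$ the inputs $(x,Bz)$ have entries bounded by $D^3$, so the entries of layer $j$ are bounded by $D^{j+3}$. Suppose that every parameter, including the entries of $B$, moves by at most $\iota$. The largest change $e_j$ in layer $j$ satisfies $e_0\le\iota D^3$ and $e_{j+1}\le De_j+\iota D^{j+4}$. Thus the output moves by at most $(L+2)\iota D^{L+4}$, which is at most $1/n$ for $\iota=D^{-2L-7}$.

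Round all parameters down to multiples of $\iota$. At most $|\cA|s^*+m\kappa\le2|\cA|s^*$ of them are nonzero, and each has $D^{O(L)}$ possible values and positions within its network or within $B$. Keep one member of $\bar\cF$ for each rounded vector that occurs. This gives a $1/n$-net of $\bar\cF$ in the supremum norm, whose size $N$ satisfies $\log N\lesssim|\cA|s^*L\log n$.

\emph{An exponential moment.} For $f,g\in\bar\cF$, put $R_g=Y+\gamma\max_ag(S',a)$ and
\[
\ell_{f,g}=\{R_g-f(S,A)\}^2-\{R_g-\cT g(S,A)\}^2=(\cT g-f)(2R_g-f-\cT g).
\]
Here $R_g$, $f$ and $\cT g$ are bounded by $\Vm$, and $E(R_g\mid S,A)=\cT g(S,A)$. So $\ell=\ell_{f,g}$ satisfies
\[
E\ell=\|f-\cT g\|_\sigma^2,\qquad|\ell|\le8\Vm^2,\qquad E\ell^2\le16\Vm^2E\ell .
\]
Let $c_V=1/(32\Vm^2)$. Since $e^u\le1+u+u^2$ for $|u|\le1$, we get $Ee^{\pm c_V\ell}\le\exp(\pm c_VE\ell+c_VE\ell/2)$. Write $E_k$ for the average over the $k$th batch. By independence within that batch,
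\[
\Xi_k(f,g)=|E_k\ell_{f,g}-E\ell_{f,g}|-\tfrac12E\ell_{f,g}
\qquad\text{satisfies}\qquad Ee^{nc_V\Xi_k(f,g)}\le2 .
\]
Let $\Gamma_k$ be the maximum of $\Xi_k$ over pairs from the net, so that $Ee^{nc_V\Gamma_k}\le2N^2$. By convexity the same bound holds for $\sum_kw_k\Gamma_k$, however the batches depend on each other. By Markov's inequality, with probability at least $1-\delta$,
\begin{equation}\label{e:Gamma}
\sum_kw_k\Gamma_k\le\frac{\log(2N^2/\delta)}{nc_V}.
\end{equation}

\emph{Least squares.} Moving $f$ and $g$ by at most $1/n$ moves $\ell_{f,g}$ by at most $16\Vm/n$. Hence $\Xi_k\le\Gamma_k':=\Gamma_k+40\Vm/n$ on all of $\bar\cF\times\bar\cF$. On $\Omega_n$, take $g=\tilde Q_{k-1}$ and any $f\in\cF_2$. Because $\tilde Q_k$ minimizes $E_k\ell_{\cdot,g}$ over $\cF_2$,
\[
\tfrac12\epsilon_k^2\le E_k\ell_{\tilde Q_k,g}+\Gamma_k'\le E_k\ell_{f,g}+\Gamma_k'\le\tfrac32\|f-\cT g\|_\sigma^2+2\Gamma_k' .
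\]
So $\epsilon_k^2\le3\omega+4\Gamma_k'$. Average with the weights $w_k$ and use \eqref{e:Gamma}.
\end{proof}

\subsection{Proof of Lemma \ref{l:app}}\label{s:app}

\begin{proof}
In this proof the implied constants depend only on $\Vm$, $q$ and the $a_j,b_j,t_j,\beta_j,H_j$. Call a network a \emph{block} if all its widths are $O(1)$ and its depth is $O(\log n)$. A block has $O(\log n)$ parameters.

Since $u=u_+-(-u)_+$, a hidden layer with two units per coordinate can pass a vector on unchanged. With such layers we can lengthen networks, run them side by side and feed one into another, keeping all parameters in $[-1,1]$. With four units per coordinate, the layer can double the vector instead. Thus an affine map between spaces of dimension $O(1)$ with coefficients $O(n)$ is a block: scale it down and double $O(\log n)$ times. Its depth is $O(1)$ if its coefficients are $O(1)$. The maps $|u|=u_++(-u)_+$ and $a+(u-a)_+-(u-b)_+$, which clips $u$ to a fixed interval $[a,b]$, are also blocks of depth $O(1)$.

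\emph{Polynomials.} Fix $c>0$. The map $\tau(u)=1-|2u-1|$ sends $[0,1]$ to itself, and $\psi(u)=u-u^2$ satisfies $4\psi=\tau+\psi\circ\tau$. Iterating this identity gives
\[
\Big|u^2-u+\sum_{i=1}^r4^{-i}\tau^{\circ i}(u)\Big|\le4^{-r},\qquad0\le u\le1 .
\]
The partial sums are computed by $r$ successive maps $(u,y)\mapsto(\tau(u),y-4^{-i}\tau(u))$, started from $(u,u)$. So with $r=\lceil c\log n\rceil$, a block computes squares on $[0,1]$ to within $n^{-c}$. By $uv=2\{(u+v)/2\}^2-u^2/2-v^2/2$, a block computes products on $[0,1]^2$ to within $3n^{-c}$. Clip the product to $[0,1]$ and repeat $O(1)$ times; the errors add, as all factors lie in $[0,1]$. It follows that a polynomial whose degree, coefficients and number of variables are $O(1)$ is within $O(n^{-c})$ of a block on the unit cube.

\emph{Smooth functions.} Let $g$ be $(\beta,H)$-smooth on a $t$-dimensional cube, which an affine change of variables turns into $[0,1]^t$. Let $1\le M\le n$ be an integer. For $y\in\{0,1/M,\dots,1\}^t$, let $T_y$ be the Taylor polynomial of $g$ at $y$ of degree $\lceil\beta\rceil-1$, and let
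\[
\chi_y(u)=\prod_{i=1}^t(1-M|u_i-y_i|)_+ .
\]
The $\chi_y$ sum to one on the cube, and $\chi_y(u)=0$ unless $\|u-y\|_\infty<1/M$. By Taylor's theorem, $|g-\sum_y\chi_yT_y|\lesssim M^{-\beta}$. Each $\chi_yT_y$ is a polynomial, of bounded degree and coefficients, in the $2t$ quantities $u_i$ and $(1-M|u_i-y_i|)_+$. These lie in $[0,1]$ and are computed exactly by a block. By the previous step with $c=\beta+t$, the function $g$ is within $O(M^{-\beta})$ of a sum of $(M+1)^t$ blocks.

\emph{Compositions.} Let $h=\cT f(\cdot,a)$, with $f\in\cF_2$ and $a\in\cA$. By Assumption \ref{a:complete} and $|h|\le\Vm$, we may extend $h$ from $\cS$ to $\R^{p_1}$ as
\[
h=\clip\circ\, g_q\circ\dots\circ g_1\circ\Pi,
\]
where $\Pi$ clips each coordinate to $[a_1,b_1]$ and $\clip$ clips to $[-\Vm,\Vm]$. Each $g_j$ is H\"older continuous with exponent $\min(\beta_j,1)$ in the maximum norm, so
\begin{equation}\label{e:holder}
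|h(u)-h(u')|\lesssim\|u-u'\|_2^\theta .
\end{equation}
Form $\phi$ from $h$ by replacing each component of each $g_j$ with its approximation for $M_j=\lceil n^{1/(2\beta_j^*+t_j)}\rceil$, clipped to $[a_{j+1},b_{j+1}]$. The uniform error $e_j$ after $j$ stages satisfies $e_0=0$ and $e_j\lesssim M_j^{-\beta_j}+e_{j-1}^{\min(\beta_j,1)}$. Hence, on all of $\R^{p_1}$,
\begin{equation}\label{e:unif}
|\phi-h|\lesssim\sum_jM_j^{-\beta_j^*}\lesssim n^{(\alpha^*-1)/2}.
\end{equation}
As the first hidden layer of $\phi$, take the $m_0+m$ units $\{(u_i-a_1)/n\}_+$. One block per coordinate recovers $\Pi u$ from them. Since $M_j^{t_j}\lesssim n^{\alpha^*}$, the rest of $\phi$ consists of $O(pn^{\alpha^*})$ blocks in $O(1)$ stages. It therefore has width $O(pn^{\alpha^*})$, depth $O(\log n)$ and $O(pn^{\alpha^*}\log n)$ nonzero parameters. Passing the output on to depth $L$ costs $O(L)=o(n^{\alpha^*})$ further parameters, and unused units get zero weights. So $\phi\in\cF_0$ if the constant $C_0$ in \eqref{e:arch} is large enough.

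\emph{Principal components.} We have $\hat Pz=\sum_{k\le\kappa}\hat\lambda_k^{1/2}\hat v_k(z)\hat U_k$. Substituting this for $z$ changes only the first layer of $\phi$. It creates at most $m\kappa\le d_1\kappa$ weights, each of size at most $\hat\lambda_1^{1/2}/n\le1$ on $\Omega_n$. Thus $\phi(x,\hat Pz)$ is a network in $\cF_{SReLU}(m_0+\kappa,s^*)$ evaluated at $(x,\hat v(z))$. Compare it with $h(x,z)$ either through $\phi(x,z)$, using $\phi\in\cF_0$, or through $h(x,\hat Pz)$, using \eqref{e:holder}. Together with \eqref{e:unif}, this gives
\[
|\phi(x,\hat Pz)-h(x,z)|^2\lesssim n^{\alpha^*-1}+\min\big(L_{\cF_0}\|z-\hat Pz\|_2^2,\ \|z-\hat Pz\|_2^{2\theta}\big).
\]
Doing this for each $a\in\cA$ defines a member of $\cF_2$. Integrating against $\sigma$, with Jensen's inequality for the power $\theta\le1$, proves the lemma.
\end{proof}

\section{Details on the Lipschitz Constant and the Conventions}\label{s:details}

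Nothing in this section is used in Appendix \ref{s:proofs}.

The function $\min\{2^{L-3}(u_1)_+,\,1,\,\Vm\}$ belongs to $\cF_0$. Its first layer computes $(u_1)_+$, the second makes two copies, the next $L-3$ layers double both copies, and the last one truncates. This takes $O(L)$ parameters. Hence $L_{\cF_0}\ge4^{L-3}$, and $L_{\cF_0}n^{-2\Delta}\to\infty$ for the architecture \eqref{e:example}. The left side of \eqref{e:orig} is at most $4\Vm^2$, and the regret is at most $2\Vm$. So for this architecture the bounds as printed in \citet{GSS} remain true, for a trivial reason, even when (C1) or (C2) fails. This is why we have proved the theorems with the smaller rate $\cE_n$.

For the rate $\cE_n$, (C1) cannot simply be dropped. Take zero rewards, $\gamma=0$, $K=1$, $m_0\ge1$, $\kappa=m$ and $\hat G=G$, and let $\sigma$ be uniform on $[-1,1]^{p_1}\times\cA$. Then $Q^*=0$, and $\cE_n$ decays polynomially. The function $\Vm(1-n^2|x_1|)_+$ lies in $\cF_2$. With probability at least $1-1/n$ it vanishes on the batch, and is then a least squares solution. Choose $\mu$ with density bounded away from zero and with $\mu\{|x_1|\le u\}\asymp1/\log(1/u)$ as $u\to0$. The squared $L^2(\mu)$ error of this solution is then of order $1/\log n$.

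\end{document}
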